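# On the Optimality of the Penalty Embedding for Coordinate-Free Problem Classes in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Guddat, Guerra and Nowack compared three embeddings by the classes of problems on which pathfollowing is sure to succeed. We carry out such a comparison for all *tame* embeddings at once. These are the closed, o-minimally definable and generically one-dimensional systems that use finitely many derivatives of the data at finitely many points. We work in a ball of dimension $n\ge4$, with non-degenerate critical points and no stationary point on the boundary.

Given an objective, a tame embedding and a critical point of even Morse index, we construct a small perturbation and a uniformly small change of coordinates after which no other critical point can be reached.

For constrained problems we assume the Mangasarian-Fromovitz condition on the feasible set, a connected infeasible region, and at least one inequality or at least three equations. We consider open classes that are described by a smooth penalty term up to coordinates. If some tame embedding finds a feasible point on a dense subset of such a class, then the penalty embedding reaches a stationary point for every member, every objective and every interior starting point. This happens exactly when all infeasible critical points of the penalty term have odd index.

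## 1 Introduction

Let $E\subset\mathbb R^n$ be a closed ball with centre $0$. We study the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in E\mid h(x)=0,\ g(x)\le0\},$$

with $m$ equations and $s$ inequalities. The *data* $D=(f,h,g)$ are of class $C^\infty$ unless stated otherwise. The $C^q$-norms $\|\cdot\|_q$ on $E$ define their topology. A *stationary point* is a KKT point, a *critical point* is a zero of the gradient, and *index* means Morse index.

Put $\vartheta(\tau):=\tau e^{-1/\tau}$ for $\tau>0$ and $\vartheta(\tau):=0$ otherwise. The *penalty term* and the *penalty embedding* are

$$\varphi:=\sum_i h_i^2+\sum_j\vartheta(g_j),$$

$$P_1(t):\quad\min\Big\{tf(x)+(1-t)|x-x^0|^2+\Big(\frac t{1-t}\Big)^2\varphi(x)\ \Big|\ x\in E\Big\},\qquad t\in[0,1).$$

Let $\Sigma\subset E\times[0,1]$ be the closure of the set of its stationary points $(x,t)$. We say that $P_1(t)$ *leads to* $\hat x$ if $(x^0,0)$ and $(\hat x,1)$ lie in one connected component of $\Sigma$.

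Guddat, Guerra and Nowack [9] asked when pathfollowing succeeds from an arbitrary starting point. For regular penalty and exact penalty embeddings they obtained a connecting curve under the Enlarged Mangasarian-Fromovitz Constraint Qualification (EnMFCQ) of [7]. They found a Lagrange multiplier embedding to be less reliable, and they pointed out how restrictive the EnMFCQ is. Many other embeddings and homotopies have been designed (cf. e.g. [2, 4, 8, 18]). This raises the question whether a better design can give a larger class of safely solvable problems. To answer it we need a notion of embedding that covers designs not yet proposed.

Let $j^rD(x)$ denote the point $x$ together with the derivatives of $D$ at $x$ of orders $0,\dots,r$.

**Definition 1.1** A *tame embedding* consists of integers $k\ge1$, $r\ge0$, a finite set $X_0\subset E^k$ of starting configurations, and a set $W$ of $k$-tuples of $r$-jets. With

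$$\Gamma(D):=X_0\cup\{(x_1,\dots,x_k)\in E^k\mid (j^rD(x_1),\dots,j^rD(x_k))\in W\}$$

we require:

- (A1) $W$ is closed and definable in an o-minimal expansion of the real field (for instance semialgebraic).
- (A2) For a dense set of data, $\Gamma(D)$ contains no two-dimensional $C^1$-submanifold.

Let $K(D)$ be the union of the components of $\Gamma(D)$ that meet $X_0$. A point is *reached* if it is an entry of a configuration in $K(D)$. The set of reached points is $G(D)$.

The parameter $t$, multipliers and slack variables have been projected away. Take a one-parametric problem with bounded variables whose functions are semialgebraic $C^3$ expressions in the data and their derivatives. If it is regular in the sense of Jongen, Jonker and Twilt [11] for a dense set of data, then its generalized critical points define a tame embedding. For $k=1$, (A2) holds by transversality whenever $W$ has codimension at least $n-1$. The definition admits turning points, branching, finitely many starts and several copies of $x$.

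We impose two conditions on the constraint system $c=(h,g)$.

- (B1) $\emptyset\ne M\subset\operatorname{int}E$, the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds on $M$, and $E\setminus M$ is connected.
- (B2) $\varphi$ has finitely many critical points in $E\setminus M$, all non-degenerate, and $\min_E\varphi$ has no stationary point on $\partial E$.

A *change of coordinates* is a smooth diffeomorphism $\Theta$ of $E$ that is the identity near $\partial E$. Systems $c,\tilde c$ are *equivalent* if, for some $\Theta$, we have $\tilde\varphi=\varphi\circ\Theta$ on $E$ and $\tilde c=c\circ\Theta$ near $\Theta^{-1}(M)$. For a single inequality this just means $\tilde g=g\circ\Theta$. A class is *coordinate-free* if it is closed under equivalence.

**Theorem 1.2** *Let $n\ge4$, and let $s\ge1$ or $m\ge3$. Let $\mathcal C$ be an open coordinate-free class of systems satisfying (B1) and (B2). Then the following are equivalent.*

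- (a) *Some tame embedding reaches a feasible point for a dense set of pairs $(f,c)\in C^\infty\times\mathcal C$.*
- (b) *For every $c\in\mathcal C$, all critical points of $\varphi$ in $E\setminus M$ have odd index.*
- (c) *For every $c\in\mathcal C$, every $f$ and every $x^0\in\operatorname{int}E$, the penalty embedding leads to a stationary point of $(P)$.*

The implication (b)$\Rightarrow$(c) is an index argument of a classical kind (cf. [12, 16]). The main work is (a)$\Rightarrow$(b), which says that no tame embedding gives a better coordinate-free guarantee than this argument.

The second result concerns the character of the point that is reached. Let $m=s=0$, so that $M=E$, and assume:

- (B3) All critical points of $f$ in $E$ are non-degenerate, and $\min_Ef$ has no stationary point on $\partial E$.

**Theorem 1.3** *Let $n\ge4$ and $m=s=0$. Let $f$ satisfy (B3), and let $A$ be any set of its critical points with $\sum_{a\in A}(-1)^{\operatorname{ind}a}=0$. For every tame embedding, every $q$ and every $\varepsilon>0$ there are*

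- *a function $f'$ with $\|f'-f\|_q<\varepsilon$ and $f'=f$ near $A$,*
- *a change of coordinates $\Theta$ with $\max_E|\Theta(x)-x|<\varepsilon$,*
- *and a neighbourhood of $\Theta^{-1}(A)$,*

*such that no point of this neighbourhood is reached for any objective sufficiently close to $f'\circ\Theta$.*

Under (B3) the gradient has degree one on $\partial E$. Hence $A$ may consist of all critical points but one, provided this one has even index.

**Corollary 1.4** *Let $n\ge4$ and $m=s=0$. Let $\mathcal F$ be an open class of objectives that satisfy (B3), invariant under changes of coordinates.*

- (i) *Some tame embedding reaches a local minimizer on a dense subset of $\mathcal F$ if and only if no $f\in\mathcal F$ has a critical point of positive even index.*
- (ii) *Some tame embedding reaches a global minimizer on a dense subset of $\mathcal F$ if and only if every $f\in\mathcal F$ has exactly one critical point.*

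*When the respective condition holds, $P_1(t)$ leads to such a minimizer for all $f\in\mathcal F$ and all $x^0\in\operatorname{int}E$.*

The closest published barrier known to us is that of Kontogiannis, Panageas and Pollatos [13]. Unless PLS = CLS, they exclude efficient continuous iterations whose approximate fixed points are all second-order stationary. Our results concern pathfollowing. They need no complexity hypothesis, put no bound on the length of the path, and apply to each prescribed problem up to perturbation and coordinates.

Hidden valleys are a familiar device in lower bounds for query complexity [3, 17]. We combine them with the wrinkling theorem of Eliashberg and Mishachev [6], Bennett's reversible pebble game [1, 14] and Moser's path method [15]. Section 3 builds an artificial problem whose unwanted critical points cannot be reached. Section 4 chooses coordinates in which the given problem looks like the artificial one near every reached point.

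## 2 Theoretical background

We use general position, isotopy extension and Hopf's extension theorem as in [10]. We also use the following consequences of cell decomposition and triangulation [5].

A definable set has finitely many components, and each is connected by definable paths. A compact definable set of dimension at most one is a finite graph, whose open edges can be taken to be embedded $C^\nu$-arcs for any given $\nu$. In a definable family of subsets of a bounded set, the members of dimension at most one are unions of boundedly many points and arcs that are monotone in each coordinate. Consequently, with one constant $L$ for the whole family,

$$\text{each such member is covered by at most } L/\delta \text{ balls of radius }\delta,\qquad 0<\delta\le1.\tag{2.1}$$

A smooth function $P$ is *wrinkled* in a compact domain $C$ if its critical points in $C$ lie in finitely many disjoint open subsets of $C$ of the following kind. Each has coordinates $(\sigma,z,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-1-d}$, ranging over a neighbourhood of $[-1,1]\times\{0\}\times\{0\}$, in which

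$$P=\kappa\big(\alpha(\sigma)+|z|^2-|w|^2\big),\qquad \alpha(\sigma):=3\sigma-\sigma^3,\qquad\kappa'\ne0.\tag{2.2}$$

After changing signs we may assume $d\ge(n-1)/2$. Thus $d\ge2$ when $n\ge4$.

**Theorem 2.1** (the wrinkling theorem [6] for real functions). *Let $C$ be a compact domain with smooth boundary. Let $P_0$ be smooth, and suppose that $\nabla P_0$ coincides near $\partial C$ with a vector field that has no zero in $C$. Then $P_0$ can be uniformly approximated by functions that are wrinkled in $C$ and equal to $P_0$ near $\partial C$ and outside $C$.* $\square$

The *reversible pebble game* is played on the nodes $1,2,\dots$, which are empty at first. A pebble may be placed on node $i$, or removed from it, only if $i=1$ or node $i-1$ carries a pebble.

**Theorem 2.2** ([14], Corollary 2). *With at most $l$ pebbles on the nodes at any time, no node beyond $2^l-1$ can be pebbled.* $\square$

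From now on a tame embedding is fixed. Let $\mathcal P$ be the space of polynomial data of degree at most $k(r+1)$.

**Lemma 2.3** *If $D$ is semialgebraic and of class $C^{r+1}$ near $E$, then $\dim\Gamma(D+R)\le1$ for almost all $R\in\mathcal P$.*

**Proof.** Sort the configurations according to which entries coincide. For a pattern with $l$ distinct points, $W$ induces a definable set of $l$-tuples of jets over distinct points of $E$. Split this set into finitely many definable $C^1$-manifolds $Y$.

By Hermite interpolation, the map $(x_1,\dots,x_l,R)\mapsto(j^r(D+R)(x_i))_i$ is a submersion. By Sard's theorem for definable maps, the jet map of $D+R$ is transversal to all $Y$ for almost all $R$.

Suppose that $\dim\Gamma(D+R)\ge2$ for such an $R$. Then the jet map meets some $Y$ of codimension at most $nl-2$. Smooth data with the same $(r+1)$-jets at the points concerned also meet $Y$ transversally, and so do all nearby data. Their sets $\Gamma$ contain surfaces, contrary to (A2). $\square$

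**Lemma 2.4** *Let $D^0$ be semialgebraic of class $C^r$, and let $\Omega$ be a neighbourhood of $G(D^0)$. Then $G(D)\subset\Omega$ for all $D$ that are sufficiently $C^r$-close to $D^0$ on $\Omega$.*

**Proof.** The set $K(D^0)$ is compact and open in $\Gamma(D^0)$. Choose $O\supset K(D^0)$, open in $E^k$, with $\overline O\subset\Omega^k$ and $\partial O\cap\Gamma(D^0)=\emptyset$. Since $W$ is closed and $\partial O$ is compact, also $\partial O\cap\Gamma(D)=\emptyset$ for the data in question. Hence $K(D)\subset O$. $\square$

## 3 On concealed critical points

We treat two situations together.

- (I) $m=s=0$. We put $\pi(y):=y$ and $y^0:=1$.
- (II) There are constraints. We define $\pi$ by $\varphi=\pi\circ D$, and $y^0$ is the unit vector belonging to the first constraint.

The function $\omega(\tau):=\pi(\tau y^0)$ is a diffeomorphism of $\mathbb R$ in (I) and of $(0,\infty)$ in (II).

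**Proposition 3.1** *Let $n\ge4$, $\nu\ge r+2$ and $\eta>0$. Let $P$ be wrinkled in $C\subset\operatorname{int}E$, and positive on $E$ in situation (II). Then there are semialgebraic $C^\nu$ data $D^0$ with $\dim\Gamma(D^0)\le1$ such that $u:=\pi\circ D^0$ has the following properties.*

- (i) *$u=P+e+b$, where $\|e\|_\nu<\eta$, $\|b\|_0<\eta$, and $b=0$ outside $C$.*
- (ii) *$\nabla u\ne0$ on $G(D^0)\cap C$.*

**Proof.** All auxiliary functions are chosen semialgebraic and of class $C^\nu$.

*Step 1: Boxes and cells.* The function $\omega^{-1}\circ P$ is wrinkled. In each chart (2.2) choose a box $\{|\sigma|\le1+\rho,\ |z|\le\rho,\ |w|\le\rho\}$. Approximate the coordinate maps and the functions $\kappa$ by polynomials near the boxes. Approximate $\omega^{-1}\circ P$ by a polynomial elsewhere, and glue with cutoff functions.

This gives a semialgebraic function $Q$, arbitrarily $C^\nu$-close to $\omega^{-1}\circ P$. It has exactly the form (2.2) on disjoint boxes in $C$, with semialgebraic coordinates and semialgebraic $\kappa$. It has no critical point in $C$ outside the interiors of the boxes.

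In each box we shall replace the argument of $\kappa$ by

$$\alpha(\sigma)+|z|^2-|w|^2+\theta(z,w)\,b_0(\sigma,z).\tag{3.1}$$

Here $\theta$ is a fixed cutoff, equal to one near $\{|z|,|w|\le\rho/2\}$ and supported in $\{|z|,|w|<\rho\}$. The function $b_0$ will vanish for $|\sigma|\ge1+\rho/2$, will not depend on $z$ for $|z|\ge\rho/2$, and will satisfy $|b_0|\le6\varepsilon_1$.

For small $\varepsilon_1$, the $w$-gradient of (3.1) is non-zero if $|w|>\rho/2$, and the $z$-gradient is non-zero if $|z|>\rho/2$. Thus every critical point in the box has $w=0$ and is critical for

$$U(\sigma,z):=\alpha(\sigma)+|z|^2+b_0(\sigma,z).$$

We also take $\varepsilon_1$ so small that $\kappa'$ stays non-zero and $\omega\circ Q$ changes by less than $\eta$.

Divide $[-1-\rho/2,1+\rho/2]$ into *cells* of length at most $\varepsilon_1$. Modify $\alpha$ near the interior division points to a function $\alpha_1$ with $|\alpha_1-\alpha|\le\varepsilon_1$, $\alpha_1'\le4$, and $\alpha_1'<0$ at both ends of every cell. We shall set

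$$b_0:=\alpha_1-\alpha-\sum T_i,$$

with a separate chain of valleys $T_0,\dots,T_N$ in each cell, where $N:=4^k+1$.

*Step 2: The chain in one cell.* Choose a function $\Delta$ that vanishes near the left end of the cell and satisfies $0\le\Delta'\le5$ and $\Delta'>\alpha_1'$. Choose an interior point $\tau$ such that $\alpha_1'<0$ from $\tau$ to the right end. Put $I_0:=\{\tau\}$, and choose disjoint compact intervals with $I_0<I_1<\dots<I_{N+1}$ in the open cell.

Let $\psi_0:=1$. For $1\le i\le N+1$, let $\psi_i$ increase from $0$ to $1$ inside $I_i$. For $0\le i\le N$, let $\mu_i$ increase from $0$ to $1$ on a compact interval strictly between $I_i$ and $I_{i+1}$. Let $\beta(z)$ be a non-increasing function of $|z|$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$.

The chain has the following parameters:

- widths $0<\delta_i\le\delta_{i+1}/4$ for $0\le i\le N$, the same in all cells;
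- vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ of length at most $\delta_{N+1}$, with $\xi_0:=\xi_{N+1}:=0$;
- vectors $v_0,\dots,v_N\in\mathbb R^d$ of length at most $1/4$.

For $0\le i\le N$ define

$$\gamma_i:=(1-\mu_i)\xi_i+\mu_i(\xi_{i+1}+\delta_{i+1}v_i),\qquad \beta_i:=\beta\Big(\frac{z-\gamma_i(\sigma)}{\delta_i}\Big),\qquad T_i:=\Delta\,(\psi_i-\psi_{i+1})\,\beta_i .$$

We extend $T_i$ by zero outside the cell. Then $0\le\sum T_i\le5\varepsilon_1$. Fix $\delta_{N+1}<\min\{1,\rho/8\}$ so small that $\alpha_1'+2\rho|\gamma_i'|<0$ to the right of $\tau$ for all parameter values.

We claim that all critical points of $U$ over the cell lie in $\operatorname{supp}T_N$.

- For $\sigma\le\tau$ only $T_0$ is present, and $\gamma_0=0$. We have $z^T\nabla_zU\ge2|z|^2$, and at $z=0$ we have $\partial_\sigma U=\alpha_1'-\Delta'<0$.
- Between $I_i$ and $I_{i+1}$ only $T_i=\Delta\beta_i$ is present. The derivative of $U$ in the direction $(1,\gamma_i')$ is $\alpha_1'+2z^T\gamma_i'-\Delta'\beta_i<0$.
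- On $I_i$ with $1\le i\le N$, the axes $\gamma_{i-1}=\xi_i+\delta_iv_{i-1}$ and $\gamma_i=\xi_i$ are constant. Moreover $\beta_i=1$ wherever $\beta_{i-1}\ne0$. Hence
$$\partial_\sigma U=\alpha_1'-\Delta'\big((1-\psi_i)\beta_{i-1}+\psi_i\beta_i\big)-\Delta\psi_i'(\beta_i-\beta_{i-1})<0 .$$
- On $I_{N+1}$ and to its right, $\partial_\sigma U=\alpha_1'<0$ outside $\operatorname{supp}T_N$.

This proves the claim.

We regard $\operatorname{supp}T_i$ as a subset of the box, with $w$ arbitrary. A point lies in at most two supports of one chain. The support of $T_i$ is contained in the *tube*

$$Z_i:=\{(\sigma,z,w)\text{ in the box}\mid \sigma\text{ in the cell},\ |z-\gamma_i(\sigma)|\le2\delta_i\}.$$

*Step 3: A random choice.* Let $S$ be a set of valleys with numbers $i\ge1$, taken from any of the chains. Let $Q_S$ be the modified function in which only these valleys and all the $T_0$ are present. Put

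$$D_S:=Q_S\,y^0+R,\qquad R\in\mathcal P .$$

Let $G_S$ be the set of entries of all configurations in $\Gamma(D_S)$, reached or not. We seek parameters such that $\dim\Gamma(D_S)\le1$ for all $S$ and, in every chain,

$$2\le i\le N,\quad T_{i-1}\notin S,\quad T_i\notin S\qquad\Longrightarrow\qquad G_S\cap Z_i=\emptyset .\tag{3.2}$$

The $(\sigma,z)$-projections of the parts of $G_S$ in the boxes form finitely many definable families. Their parameters are $R$, the vectors $\xi_i,v_i$ and the widths $\delta_0,\dots,\delta_N$. So the constant $L$ in (2.1) is independent of all these parameters.

For given widths, choose all $\xi_i$ and $v_i$ uniformly in their balls, and choose $R$ uniformly in some ball about $0$, all independently. By Lemma 2.3 and Fubini's theorem, $\dim\Gamma(D_S)\le1$ almost surely.

Under the hypothesis of (3.2), $D_S$ does not depend on $(\xi_i,v_i)$. Condition on all the other variables, which fixes $G_S$. For each $\sigma$, one of $\mu_i(\sigma)$ and $1-\mu_i(\sigma)$ is at least $1/2$. Therefore $\gamma_i(\sigma)$ has a density bounded by $O(\delta_{i+1}^{-d})$.

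The curves $\gamma_i$ are uniformly Lipschitz. So a ball of radius $\delta_i$ about $(\bar\sigma,\bar z)$ can meet the projection of $Z_i$ only if $|\gamma_i(\bar\sigma)-\bar z|=O(\delta_i)$. By (2.1), the probability that this instance of (3.2) fails is

$$O\big(\delta_i^{-1}\,\delta_i^{\,d}\,\delta_{i+1}^{-d}\big).$$

The constant depends neither on $\delta_0,\dots,\delta_N$ nor on the radius of the ball for $R$. Since $d\ge2$, we can choose $\delta_N,\delta_{N-1},\dots,\delta_0$ in this order so that the finitely many failure probabilities add up to less than one.

Let $Q_*$ and $D^0$ be $Q_S$ and $D_S$ with all valleys present. By Step 2, the critical points of $Q_*$ in $C$ lie in the interiors of the tubes $Z_N$. The vectors $\xi_i,v_i$ range over a compact set. We can therefore fix the radius for $R$ so small that, for every outcome, the critical points of $u$ in $C$ lie in the tubes $Z_N$, and $u-\omega\circ Q_*$ is as small in $C^\nu$ as we wish. Then (i) holds with $b:=\omega\circ Q_*-\omega\circ Q$.

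Fix an outcome with (3.2) and with $\dim\Gamma(D_S)\le1$ for all $S$.

*Step 4: Every path plays the pebble game.* For $x\in E^k$, let $S(x)$ be the set of valleys with $i\ge1$ whose supports contain an entry of $x$. It has at most $2k$ members in each chain. Near the entries of $x$ we have $D^0=D_{S(x)}$. Thus

$$x\in\Gamma(D^0)\ \Longrightarrow\ x\in\Gamma(D_{S(x)}).\tag{3.3}$$

Let $x(\cdot)$ be a definable path in $\Gamma(D^0)$ starting in $X_0$. Since $X_0\subset\Gamma(D_\emptyset)$, (3.2) shows that $S(x(0))$ contains only valleys with number $1$. The set $S(x(t))$ is constant between finitely many breakpoints.

Let $t_0$ be a breakpoint, and let $S$ be the value on an adjacent open interval. Supports are closed, so $S\subset S(x(t_0))$. The set $\Gamma(D_S)$ is closed, so it contains $x(t_0)$ by (3.3). By (3.2), every $T_i\in S(x(t_0))\setminus S$ has $i=1$ or $T_{i-1}\in S$.

Hence, in each chain, the passage from $S$ to $S(x(t_0))$ and the reverse passage are sequences of legal moves with at most $2k$ pebbles. By Theorem 2.2, no number beyond $4^k-1=N-2$ ever occurs.

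So for $x\in K(D^0)$ the set $S(x)$ contains no $T_{N-1}$ and no $T_N$. By (3.3) and (3.2), no entry of $x$ lies in a tube $Z_N$. This proves (ii). $\square$

## 4 On changes of coordinates and connecting curves

The function $u$ has many critical points, and in general it does not belong to the class we started from. By Lemma 2.4, however, only its germ along the graph $G(D^0)$ matters. We now show that the given function has this germ in suitable coordinates.

A *lift* of $u$ through $F$ is a continuous map $j$ with $F\circ j=u$.

**Lemma 4.1** *Let $F$ be $C^2$ without critical points on an open set $V$. Let $u$ be continuous on a finite graph, and suppose that $V\cap F^{-1}(t)$ is non-empty and connected for every value $t$ of $u$. Then every lift into $V$ given on a subgraph extends to the whole graph.*

**Proof.** Choose lifts at the remaining vertices. Since $F$ is a submersion, each remaining edge is covered by finitely many intervals that carry lifts, with the prescribed values at the ends of the edge. Where two of these lifts overlap, join their values at one parameter by a path in the level set. The flow of $\nabla F/|\nabla F|^2$ carries this compact path to all nearby levels. Traversing the transported path during a short parameter interval joins the two lifts. $\square$

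**Lemma 4.2** *Let $n\ge4$ and $q\ge2$. Let $F,u$ be of class $C^{q+2}$ and equal outside a compact set $C\subset\operatorname{int}E$. Let $G\subset E$ be compact and definable, with $\dim G\le1$ and $\nabla u\neq0$ on $G\cap C$.*

*Let $j:G\to E$ be a lift of $u$ through $F$ with $|j-\mathrm{id}|<\varepsilon$. Assume that $j$ is the identity outside $C$ and maps $G\cap C$ to non-critical points of $F$ in $\operatorname{int}E$.*

*Then there is a $C^q$-diffeomorphism $\Theta$, compactly supported in $\operatorname{int}E$, with $|\Theta-\mathrm{id}|<4\varepsilon$ and $F\circ\Theta=u$ near $G$. It fixes the critical points of $u$ on $G$.*

**Proof.** Write $G$ as a graph with $C^{q+2}$ open edges. Call an edge *active* if its closure meets $C$. Subdivide so finely that the closed active edges lie in $\operatorname{int}E$ and contain no critical point of $u$. The other closed edges and the vertices outside $C$ form a compact set $G_0$ disjoint from $C$. It contains all critical points of $u$ on $G$, and all our diffeomorphisms will be the identity near it.

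Near the image of an active edge or of a vertex in $C$, we can use local coordinates of which $F$ is the first. Changing the other $n-1$ coordinates of $j$ preserves the lift property. We call this a *level perturbation*.

*Step 1: Vertices.* After a level perturbation, the images of the vertices $v\in C$ are distinct and lie outside $G_0$. Move these vertices to their images along nearly straight paths that avoid $G_0$ and do not collide. Extend the velocities to a vector field of norm less than $\varepsilon$, and take its flow.

The functions $u$ and $F$ are submersions at $v$ and $j(v)$, with equal values. So there is an orientation-preserving germ of a diffeomorphism that takes $v$ to $j(v)$ and pulls $F$ back to $u$. A correction in a small ball about each $v$ gives our diffeomorphism these germs. Call the result $\Theta_1$. We have $|\Theta_1-\mathrm{id}|<\varepsilon$.

Replace $F$ by $F\circ\Theta_1$ and $j$ by $\Theta_1^{-1}\circ j$. Now $F=u$ near all vertices, $j$ fixes them, and $|j-\mathrm{id}|<2\varepsilon$. A further level perturbation makes $j$ the identity near all vertices.

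*Step 2: Edges.* Choose a long compact subarc in each open active edge, and let $\Lambda$ be their union. We arrange that $F=u$ and $j=\mathrm{id}$ near $G_1:=\overline{G\setminus\Lambda}$.

By level perturbations away from the ends, make $j|_\Lambda$ a $C^{q+2}$-embedding that meets $G_1$ only at the ends. This is general position: pairs of points have two parameters, and $2<n-1$.

Next perturb the linear homotopy from the inclusion of $\Lambda$ to $j|_\Lambda$ into an isotopy through such embeddings, stationary near the ends. Now there are three parameters, and $3<n$. Extend its velocity to a vector field of norm less than $2\varepsilon$, compactly supported in $\operatorname{int}E\setminus G_1$. The flow gives a $C^{q+1}$-diffeomorphism $\Theta_2$ with $\Theta_2=j$ on $\Lambda$.

Replace $F$ by $F\circ\Theta_2$. Then $F=u$ on $\Lambda$ and near $G_1$, and neither gradient vanishes on $\Lambda$.

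*Step 3: Germs.* Let $y\in\mathbb R^{n-1}$ be normal coordinates along $\Lambda$. Let $\theta\ge0$ be a cutoff that vanishes near $G_1$ and is positive at all points of $\Lambda$ where the germs of $F$ and $u$ differ. For $\xi\in\mathbb R^{n-1}$ put

$$u_t:=(1-t)F+tu+t(1-t)\,\theta\,\xi^Ty,\qquad t\in[0,1].$$

At a point of $\Lambda$ we have $\nabla u_t\ne0$ if $t(1-t)\theta=0$. Otherwise the equation $\nabla_yu_t=0$ determines $\xi$ as a $C^1$-function of $t$ and the point. Since $2<n-1$, almost every $\xi$ gives $\nabla u_t\ne0$ on $\Lambda$ for all $t$.

The vector field $-(\partial_tu_t)\nabla u_t/|\nabla u_t|^2$ is then defined near $\Lambda$. It vanishes on $\Lambda$ and near $G_1$. Cut it off outside a neighbourhood of $\Lambda$ on which its norm is less than $\varepsilon$. Its flow $\Psi_t$ fixes $G$ and satisfies $u_t\circ\Psi_t=F$ near $G$. The map $\Theta:=\Theta_1\circ\Theta_2\circ\Psi_1^{-1}$ has the required properties. $\square$

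In situation (I), let $F:=f$ and $A$ be as in Theorem 1.3. In situation (II), assume (B1) and (B2), and let $F:=\varphi$. Suppose in this case that $F$ has an infeasible critical point $x^*$ of even index, and let $A$ consist of all other infeasible critical points.

**Proposition 4.3** *Let $n\ge4$, $q\ge\max\{r,2\}$ and $\varepsilon>0$. There are semialgebraic $C^{q+2}$ data $D^0$, a $C^{q+2}$-function $F'$ and a $C^q$-diffeomorphism $\Theta$, compactly supported in $\operatorname{int}E$, with the following properties.*

- (i) *$G:=G(D^0)$ is a finite graph, and $F'\circ\Theta=\pi\circ D^0$ near $G$.*
- (ii) *$\|F'-F\|_q<\varepsilon$, $F'=F$ near $A$, and $\Theta(G)\cap A=\emptyset$.*
- (iii) *In (I), $|\Theta-\mathrm{id}|<\varepsilon$. In (II), $F'=F$ near $M$, $F'>0$ on $E\setminus M$, and $\pi\circ D^0>0$ on $E$.*

**Proof.** *Step 1: Regions with connected levels.* For $a\in A$ of index $\lambda$, take Morse coordinates with $F=F(a)+|y_+|^2-|y_-|^2$ on $\{|y|\le2\rho\}$. We choose these charts disjoint, of diameter less than $\varepsilon/4$, and inside $\operatorname{int}E$. Put

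$$B:=\{|y|\le\rho/2\},\qquad V:=\{0<|y|<2\rho\}.$$

For $|t-F(a)|<\rho^2$, the set $V\cap F^{-1}(t)$ is non-empty and connected in each of these cases:

- $2\le\lambda\le n-2$;
- $\lambda\le1$ and $t>F(a)$;
- $\lambda\ge n-1$ and $t<F(a)$.

For $\lambda=1$, each half $V^\pm:=V\cap\{\pm y_->0\}$ has non-empty connected levels for all $|t-F(a)|<\rho^2$. Indeed these levels are graphs over balls or shells in $\mathbb R^{n-1}$. The case $\lambda=n-1$ is symmetric.

Define $P_0$ by adding to $F$ a bump in each $B$, of height at most $\rho^2/8$ and non-zero at $a$. We take it non-negative if $\lambda\le1$ and non-positive if $\lambda\ge n-1$.

In (II) we need further pairs $(B,V)$. Choose $\ell>0$ such that $3\ell<F$ on $\partial E$, on the charts and at $x^*$. Then $(0,3\ell]$ contains no critical value. By (B1) and the gradient flow, $\{F>2\ell\}$ is connected.

Each component of $\{F=2\ell\}$ is a closed hypersurface and bounds a compact domain $B$. The connected set $\{F>2\ell\}$ contains $\partial E$ and hence lies outside all these domains. So they are disjoint, and their union is $\{F\le2\ell\}$. Let $V$ be the component of $\{0<F<3\ell\}$ containing $\partial B$. It is a product $\partial B\times(0,3\ell)$ and has connected levels. On these domains $B$ choose $P_0$ with values in $[\ell,2\ell]$ and equal to $F$ near $\partial B$. With small bumps in the charts, $P_0>0$ on $E$.

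*Step 2: The artificial problem.* Start from a ball slightly smaller than $E$. Remove small open balls about the critical points outside $A$ in (I), and about $x^*$ in (II). We obtain a connected domain $C$ that contains all $B$ and $\overline V$ in its interior.

The degree of $\nabla F$ on $\partial C$ is zero. In (I) this is the hypothesis on $A$. In (II), $\nabla F(x)$ is never a non-positive multiple of $x$ on $\partial E$, so its degree there is one, and the degree at $x^*$ is also one. By Hopf's theorem, Theorem 2.1 applies to $P_0$.

Take a wrinkled $P$ with $|P-P_0|<\eta$, and apply Proposition 3.1 with $\nu=q+2$. Let $\chi$ be a cutoff, fixed independently of $\eta$, that is supported in $C$ and equals one on all $B$ and $V$. Put

$$F':=F+(1-\chi)e .$$

Then $u=F'$ outside $C$. We have $|u-P_0|<3\eta$ on $E$, and $|u-F'|<3\eta$ outside the sets $B$. From now on $\eta$ is sufficiently small.

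*Step 3: The lift.* Subdivide $G$ finely, counting isolated points as edges. On the closed edges that meet no $B$, define $j(x)$ by following the flow of $\nabla F'/|\nabla F'|^2$ from $x$ for the time $u(x)-F'(x)$. Outside $C$ this means $j(x)=x$. Since $|\nabla F'|$ is bounded below near the closure of $C\setminus\bigcup B$, this is a lift with $|j-\mathrm{id}|=O(\eta)$.

On the edges that meet a set $B$, we extend $j$ into the corresponding $V$ by Lemma 4.1. The values already defined at their vertices lie in $V$. It remains to check the levels.

For the additional domains in (II), $u$ takes values in $(0,3\ell)$ on these edges. In a Morse chart the edges lie in $\{|y|<3\rho/4\}$, where $|u-F(a)|<\rho^2$. This suffices for $2\le\lambda\le n-2$. For $\lambda=0$ the bump ensures $u>F(a)$.

For $\lambda=1$ the bump ensures $u>F(a)$ on a slab $\{|y_-|\le2\tau,\ |y|\le\rho\}$, with $\tau>0$ independent of $\eta$. The edges not contained in this slab lie in $\{\pm y_->\tau\}$. Lift them first, into $V^\pm$; the values already prescribed on them lie in this half. Then lift the edges in the slab into $V$. The cases $\lambda=n-1,n$ are symmetric.

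In (I) the resulting lift satisfies $|j-\mathrm{id}|<\varepsilon/4$. Lemma 4.2, applied to $F'$ and $u$, gives $\Theta$. If $x\in G$ and $\Theta(x)\in A$, then $\nabla u(x)=0$. This forces $x\notin C$ and $\Theta(x)=x$, which contradicts $A\subset C$. The remaining assertions hold for small $\eta$. $\square$

**Proof of Theorem 1.3.** We may assume $q\ge\max\{r,2\}$. Apply Proposition 4.3. Choose a neighbourhood $\Omega$ of $G$ on which $F'\circ\Theta=D^0$ and whose closure misses $\Theta^{-1}(A)$. Replace $F'$ and $\Theta$ by sufficiently close smooth approximations, keeping $F'=f$ near $A$. Lemma 2.4 gives the assertion with $f':=F'$. $\square$

For the positive statements, let $\Pi$ be the projection onto $E$.

**Lemma 4.4** *Let $X_t(x)$ be continuous on $E\times[0,1]$, with $X_0(x)=2(x-x^0)$ and $x^0\in\operatorname{int}E$. Let $\Sigma$ be the closure of the set of solutions of $x=\Pi(x-X_t(x))$ with $t<1$. Let $T\subset E$ be compact. Suppose that the solutions for $t=1$ outside $T$ are finitely many interior zeros of $X_1$, each of local degree $-1$. Then the component of $(x^0,0)$ in $\Sigma$ meets $T\times\{1\}$.*

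**Proof.** Otherwise the compact set $\Sigma$ has an open and closed subset $\Sigma'$ that contains $(x^0,0)$ and misses $T\times\{1\}$. A small neighbourhood $O$ of $\Sigma'$ in $E\times[0,1]$ misses $T\times\{1\}$ and has no solution on its relative boundary. The fixed point index on the slices of $O$ is therefore constant. It equals $1$ at $t=0$ and is at most $0$ at $t=1$, a contradiction. $\square$

**Proof of Theorem 1.2.** (b)$\Rightarrow$(c). Apply Lemma 4.4 with $T=M$ and

$$X_t=(1-t)^2\big(t\nabla f+2(1-t)(x-x^0)\big)+t^2\nabla\varphi .$$

We obtain a point $(\hat x,1)$ in the component, with $\hat x\in M$. It is a limit of stationary points of $P_1(t)$ in $\operatorname{int}E$. Their multipliers are $(t/(1-t))^2$ times $2h_i(x)$ and $\vartheta'(g_j(x))$. The latter are non-negative and vanish near $\hat x$ for inactive constraints. By the MFCQ the multipliers are bounded, so $\hat x$ is stationary for $(P)$.

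(c)$\Rightarrow$(a). Take $k=r=1$ and $X_0=\{0\}$. Let $W$ be the closure of the set of jets for which $\varphi(x)>0$ and $x,\nabla\varphi(x)$ are linearly dependent. It is definable by Wilkie's theorem [19] and has codimension $n-1$. So it is a tame embedding. The set $\Gamma(D)$ does not depend on $f$, and it contains the projection of $\Sigma$ for $f=0$ and $x^0=0$. By (c), a feasible point is reached.

(a)$\Rightarrow$(b). Suppose that $c\in\mathcal C$ violates (b). Apply Proposition 4.3 to the embedding in (a), with $q$ large and $\varepsilon$ small. Write $D^0=(f^0,c^0)$.

Regard $\pi$ as a function of the constraint values, and put $Y:=\{\pi=1\}$. Every $y$ with $\pi(y)>0$ has a unique positive multiple $\operatorname{dir}y\in Y$. The map $(\pi,\operatorname{dir})$ is a diffeomorphism from $\{\pi>0\}$ onto $(0,\infty)\times Y$. If $s\ge1$, then $\{\pi>0\}$ is star-shaped with respect to the point $h=0$, $g=(1,\dots,1)$. If $s=0$, then $Y=S^{m-1}$ with $m\ge3$. In both cases $Y$ is simply connected.

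Choose a neighbourhood $\Omega'$ of $G$ that deformation retracts onto $G$ and on whose closure $F'\circ\Theta=\pi\circ c^0>0$. Choose a neighbourhood $\Omega$ of $G$ with $\overline\Omega\subset\Omega'$. Now replace $F'$, $\Theta$, $f^0$ and $\operatorname{dir}c^0$ by close smooth approximations, keeping $F'=\varphi$ near $M$.

Let $c'$ be the system with penalty term $F'$ that has the same directions as $c$ and equals $c$ near $M$. It is close to $c$, so $c'\in\mathcal C$.

Since $G$ is a graph and $Y$ is simply connected, $\operatorname{dir}(c'\circ\Theta)$ is smoothly homotopic on $\Omega'$ to the approximation of $\operatorname{dir}c^0$. Insert as homotopy parameter a cutoff that is supported in $\Omega'$ and equals one on $\Omega$. Use the resulting directions together with the penalty term $F'\circ\Theta$. This defines a smooth system $\tilde c$ that equals $c'\circ\Theta$ outside $\Omega'$. It is equivalent to $c'$ and so belongs to $\mathcal C$.

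On $\Omega$ the data $(f^0,\tilde c)$ are as $C^r$-close to $D^0$ as we wish. By Lemma 2.4, all data near $(f^0,\tilde c)$ reach only points of $\Omega$, and these points are infeasible. This contradicts (a). $\square$

**Proof of Corollary 1.4.** Apply Lemma 4.4 with $X_t=t\nabla f+2(1-t)(x-x^0)$ and with $T$ the set of critical points of even index. It shows that $P_1(t)$ leads to such a point. For $x^0=0$, the projection of $\Sigma$ lies in the set where $x$ and $\nabla f(x)$ are dependent, and this condition defines a tame embedding. This proves sufficiency in (i) and (ii), and the last assertion.

For necessity in (i), apply Theorem 1.3 with $A$ consisting of all critical points but one of positive even index. For small $\varepsilon$ and large $q$ we have $f'\circ\Theta\in\mathcal F$. All local minimizers of nearby objectives lie in the neighbourhood that is not reached.

For (ii), suppose that $f\in\mathcal F$ has several critical points. After a small perturbation its global minimizer is unique. The signs $(-1)^{\operatorname{ind}}$ add up to one, so there is a second critical point of even index. Let $A$ consist of all critical points but this one, and argue as before. $\square$

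## 5 Illustrative examples

Let $E$ have radius $2$, and let $n\ge4$. Conditions (B1) and (B2) hold in all three examples. For a single inequality, $\varphi$ and $g$ have the same infeasible critical points, with the same indices.

**Example 5.1** Let

$$g(x)=(x_1^2-1)^2+x_2^2+\dots+x_n^2-\tfrac12 .$$

The feasible set has two components, which the EnMFCQ excludes ([9], Remark 3.4). The only infeasible critical point is $0$, and its index is one. So the penalty embedding leads to a stationary point for every objective, from every interior starting point, and in all coordinates.

**Example 5.2** Let

$$g(x)=(x_1^2+x_2^2-1)^2+\tfrac32x_1+x_3^2+\dots+x_n^2+\tfrac85 .$$

The feasible set lies in the half-space $x_1<-1$, where $g$ is convex. So it is a convex body. There are three critical points, all on the $x_1$-axis:

| $x_1$ | index | feasible |
|---|---|---|
| $-(1+\sqrt{13})/4$ | 0 | yes |
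| $(\sqrt{13}-1)/4$ | 1 | no |
| $1/2$ | 2 | no |

Apply Theorem 1.2 to the class of all $g'\circ\Theta$ with $g'$ near $g$. Every tame embedding misses the feasible set on an open set of these problems, although there is no infeasible local minimizer.

If we use $g$ as an objective instead, Theorem 1.3 conceals the first two points. Only the critical point with the largest value can then be reached.

**Example 5.3** Describe the sphere $S^d$, $d\ge1$, by the $m=n-d\ge3$ equations

$$x_1^2+\dots+x_{d+1}^2=1,\qquad x_{d+2}=\dots=x_n=0 .$$

The only infeasible critical point of $\varphi$ is $0$, with index $d+1$. For even $d$ the penalty embedding always leads to a stationary point. For odd $d$, no tame embedding succeeds on a dense subset of any class as in Theorem 1.2 that contains this system.

## 6 Concluding remarks

**Remark 6.1** If $\emptyset\neq M\subset\operatorname{int}E$, the EnMFCQ provides a feasible descent direction for $\min_E\varphi$ at every infeasible point. So there is no infeasible stationary point, and $E\setminus M$ is connected, because a cavity would contain a local maximizer. Theorem 1.2 shows how far this condition can be relaxed within its setting. Any number of critical points of odd index may be admitted, and none of even index. For a single inequality the theorem also holds with the quadratic penalty $\max\{g,0\}^2$, by the same proof. $\square$

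**Remark 6.2** Homotopies that succeed with probability one [4, 18] are covered. Suppose that a random system satisfies (A1), is almost surely one-dimensional for each choice of data, and almost surely succeeds on each problem of the class. Apply these hypotheses to countable dense sets. Almost every realization is then a tame embedding satisfying (a). $\square$

**Remark 6.3** The gradient flow of $g$ in Example 5.2 reaches the feasible set from almost every point, in all coordinates. So descent solves a coordinate-free class that no tame embedding solves. In this sense the descent steps used for jumps in [8, 9] cannot in general be replaced by a better embedding. $\square$

**Remark 6.4** The results have the following limits.

- The changes of coordinates may have very large derivatives. Classes with fixed quantitative bounds, and classes such as the convex problems, are not covered.
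- With several constraints, equivalence allows the constraints to be changed away from $M$ as long as the penalty term is kept. We have not determined the best condition that refers to the individual constraints.
- Some restriction on the dimension is needed, since for $n=1$ the whole interval $E$ is a path. The cases $n=2,3$ and feasible sets with cavities are not treated here. $\square$

## References

[1] Bennett, C.H. (1989): Time/space trade-offs for reversible computation. SIAM J. Comput. 18, 766-776.

[2] Bouza Allende, G., Guddat, J. (2013): A new regular multiplier embedding. Kybernetika 49, 236-257.

[3] Bubeck, S., Mikulincer, D. (2020): How to trap a gradient flow. arXiv:2001.02968.

[4] Chow, S.-N., Mallet-Paret, J., Yorke, J.A. (1978): Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32, 887-899.

[5] van den Dries, L. (1998): Tame topology and o-minimal structures. Cambridge University Press.

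[6] Eliashberg, Y., Mishachev, N.M. (1997): Wrinkling of smooth mappings and its applications I. Invent. Math. 130, 345-369.

[7] Gfrerer, H., Guddat, J., Wacker, H.J., Zulehner, W. (1985): Pathfollowing methods for Kuhn-Tucker curves by an active index set strategy. In: Systems and optimization. Lecture Notes in Control and Information Sciences 66, Springer, 111-131.

[8] Guddat, J., Guerra, F., Jongen, H.Th. (1990): Parametric optimization: Singularities, pathfollowing and jumps. Teubner and Wiley.

[9] Guddat, J., Guerra, F., Nowack, D. (1998): On the role of the Mangasarian-Fromovitz constraint qualification for penalty-, exact penalty- and Lagrange multiplier methods. In: Fiacco, A.V. (ed.) Mathematical programming with data perturbations. Marcel Dekker.

[10] Hirsch, M.W. (1976): Differential topology. Springer.

[11] Jongen, H.Th., Jonker, P., Twilt, F. (1986): Critical sets in parametric optimization. Math. Programming 34, 333-353.

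[12] Kojima, M., Hirabayashi, R. (1984): Continuous deformation of nonlinear programs. Math. Programming Study 21, 150-198.

[13] Kontogiannis, A., Panageas, I., Pollatos, V. (2026): The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

[14] Li, M., Tromp, J., Vitányi, P. (1997): Reversible simulation of irreversible computation by pebble games. arXiv:quant-ph/9703009.

[15] Moser, J. (1965): On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 286-294.

[16] Shapley, L.S. (1974): A note on the Lemke-Howson algorithm. Math. Programming Study 1, 175-189.

[17] Vavasis, S.A. (1993): Black-box complexity of local minimization. SIAM J. Optim. 3, 60-80.

[18] Watson, L.T. (2000): Theory of globally convergent probability-one homotopies for nonlinear programming. SIAM J. Optim. 11, 761-780.

[19] Wilkie, A.J. (1996): Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1051-1094.
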